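\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\newenvironment{assum}[1]{\par\smallskip\noindent #1.~\itshape}{\par\smallskip}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\sv}{\operatorname{sv}_{\min}}
\newcommand{\Lip}{\operatorname{Lip}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{On the Existence of Open-Loop Instruments for Planar Vessel Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work concerns the rank condition behind the instrumental variable estimator of Ljungberg and Enqvist, in which wind and current are absorbed by heading-dependent nuisance regressors. A planar second-order modulus model is observed in one open-loop experiment with an excitation offset. Instruments simulated from a fixed nominal model are shown to violate the condition for almost every model in a smooth family with varying turning rate. If the measurement errors are white and nondegenerate and the instruments are not collinear, the estimator is then inconsistent whenever the moment error that the nuisance regressors should remove persists. Next, contracting velocity dynamics and small disturbances are considered, with a mean flow of size $\varepsilon$, and with white isotropic gusts and additive noise of size $\sigma$. No input that stays in the contracting region and no normalized exogenous instrument can give an instrument strength above a constant times $(\varepsilon/\sigma^2)^2+\sigma$. Conversely, the weather synchronizes the heading with a sufficiently rich periodic input, provided that the undisturbed heading closes after each period and a coupling coefficient is nonzero. Periodic instruments then give a root-$N$ consistent estimator, and with a suitable trim they attain the optimal order $\min\{1,(\varepsilon/\sigma^2)^2\}$ as $\sigma\to0$ with the ratio fixed. For the ship of Ljungberg and Enqvist, the failure and the remedy are shown to occur on the same data.
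\end{abstract}

\section{Introduction}
An instrumental variable (IV) estimator needs instruments that are unrelated to the disturbances and still correlated with the regressors. In open-loop identification, the first property is usually secured by computing the instruments from the input alone, typically by simulating a crude model. The second property is a rank condition, and it is seldom a concern. For stable linear systems with sufficiently exciting inputs it holds generically, see \cite{soderstrom} and, for a refined continuous-time method, \cite{pan}.

Simulated instruments are also used for nonlinear systems, recently in \cite{zeiringer}. In \cite{le2019}, they were applied to second-order modulus models, which are common for marine vessels, and experiments tailored to such estimators were designed in \cite{design}. The closest earlier work is \cite{le2022}. There, wind and current were modelled in the inertial frame, so that their effect on the vessel depends on its attitude, and this effect was absorbed by nuisance regressors built from the measured attitude. Consistency was derived under the assumption that instruments of full rank exist \cite[A11]{le2022}, and simulation of a nominal model was suggested for finding them. Instruments can instead be synthesized from the measurements, as in \cite{kuang}, but the analysis there relies on the errors being independent over time.

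The attitude differs from the other states in one respect. A damped vessel forgets errors in its velocity, but it accumulates errors in its heading. An instrument for the nuisance regressors must therefore predict, from the input alone, which way the vessel points after an arbitrarily long time. It is natural to ask whether any signal can do this. The question does not seem to have been raised, and here it is studied for planar motion.

The answer has three parts. First, a freely running simulation almost never works, and under nondegeneracy conditions the nuisance regressors then fail to repair the estimator (Theorem~\ref{thm:sim}). This concerns one experiment and a nominal model that is not refined on the same data. Second, for contracting velocity dynamics and small disturbances with white isotropic gusts, every exogenous instrument is weak unless the mean flow is at least comparable to the \emph{variance} of the fluctuations. If the weather has no preferred direction, the rank condition cannot be met at all (Theorem~\ref{thm:upper}). Third, in the same setting, a mean flow of that size suffices if the input is periodic, suitably tuned and nondegenerate (Theorem~\ref{thm:lock}). The disturbance that makes the nuisance regressors necessary is thus also what makes instruments for them possible.

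Several classical ideas are used. The limit argument of Section~\ref{sec:sim} comes from the theory of irrelevant and weak instruments \cite{phillips,staiger}, and the averaging over a parameter comes from metric equidistribution \cite{koksma}. Section~\ref{sec:lock} uses the asymptotic phase of an oscillator \cite{guckenheimer}, a two-norm estimate in the style of \cite{itm}, and the noisy locking equation with its Bessel-function solution \cite{adler,stratonovich}. The required versions are proved below.

\section{Problem formulation and preliminaries}
Let $\nu=[u\ v\ r]^T$ contain the surge speed, sway speed and yaw rate, and let $\psi$ be the heading. The inertial velocities of the surrounding media are written as complex numbers and collected in $d(k)\in\mathbb{C}^{n_d}$. Consider the system
\begin{subequations}\label{eq:sys}
\begin{align}
\nu(k+1)&=f\big(\nu(k),\ee^{-i\psi(k)}d(k)\big)+G\tau(k)+w(k),\\
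\psi(k+1)&=\psi(k)+r(k),\\
y(k)&=\nu(k)+e(k),\qquad y_\psi(k)=\psi(k)+e_\psi(k),
\end{align}
\end{subequations}
with input $\tau$ and additive disturbance $w$. As in \cite{le2022}, an excitation offset is assumed to fix the sign inside each modulus, for both true and measured signals. This is the reason for the first of the following assumptions.

\begin{assum}{A1}
The map $f(\nu,\xi)$ is a real polynomial of degree at most two in $\nu$ and the real and imaginary parts of $\xi$. The input and the initial state are deterministic, and $\tau$ and $\nu$ are bounded by a constant.
\end{assum}
\begin{assum}{A2}
The processes $e$, $e_\psi$ and $(d,w)$ are mutually independent. The pair $(e,e_\psi)$ is stationary and strongly mixing with summable mixing coefficients, $e$ is bounded with zero mean, and $\gamma_m=E\{\ee^{ime_\psi(k)}\}\neq0$ for $m=1,2$.
\end{assum}

The letters $c$ and $C$ denote positive constants that may change between occurrences, and $\sv$ is the smallest singular value.

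\subsection{Heading-dependent regressors}
The rows of the model are estimated separately. Fix a row $j$ and put $Y(k)=y_j(k+1)$. Write $f_j(\nu,0)+(G\tau)_j=\varphi^T(\nu,\tau)\theta_0$, where $\varphi$ consists of nonconstant monomials in $\nu$ and entries of $\tau$. Terms common to several media are merged.

Let $B(\nu)=\partial_\xi f(\nu,0)$, which is a real-linear map, and let $\ell(\nu)$ be a subvector of $[1\ \nu^T]^T$ whose entries span the coefficients in row $j$ of $B(\nu)$. Define
\begin{align*}
\chi(\nu,\psi)=\begin{bmatrix}\ell^T(\nu)\cos\psi&\ell^T(\nu)\sin\psi&\cos2\psi&\sin2\psi\end{bmatrix}^T\in\mathbb{R}^{n_\eta}.
\end{align*}
Terms that are linear in $\xi=\ee^{-i\psi}d$ give first harmonics in $\psi$, and quadratic terms give a constant and second harmonics. Averaging over $d$, with $\nu$ and $\psi$ fixed, therefore gives
\begin{align}\label{eq:mean}
E\{f_j(\nu,\ee^{-i\psi}d)\}+(G\tau)_j=\varphi^T(\nu,\tau)\theta_0+\chi^T(\nu,\psi)\eta_1+\text{constant}
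\end{align}
for a vector $\eta_1$ determined by the first two moments of $d$.

\subsection{The IV estimator}
Let $\Phi(\nu,\psi,\tau)=[\varphi^T\ \chi^T]^T$. The symbols $\varphi(k)$, $\chi(k)$ and $\Phi(k)$ stand for these functions evaluated at $y(k)$, $y_\psi(k)$ and $\tau(k)$. Given an instrument $Z=[z_\theta^T\ z_\eta^T]^T$, partitioned like $\Phi$, the estimate $(\hat\theta_N,\hat\eta_N)$ solves
\begin{align}\label{eq:iv}
\sum_{k=1}^N Z(k)\big(Y(k)-\varphi^T(k)\theta-\chi^T(k)\eta\big)=0.
\end{align}
For the ship in \cite{le2022}, this is the augmented estimator of that paper, after redundant regressors are merged and the constant, which zero-mean instruments annihilate, is removed. The basic estimator is obtained by deleting $\chi$ and $z_\eta$.

An instrument is called \emph{exogenous} if it is independent of $(d,w,e,e_\psi)$. Its \emph{strength} is $\sv(H_N)$, where
\begin{align*}
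\hat H_N=\frac1N\sum_{k=1}^N Z(k)\Phi^T(k),\qquad H_N=E\{\hat H_N\}.
\end{align*}
For one experiment, the rank condition \cite[A11]{le2022} requires $H_N$ to have a nonsingular limit.

\section{Simulated instruments}\label{sec:sim}
Consider nominal models indexed by a scalar $\alpha$ in an open interval $I$. Each produces deterministic sequences $\hat\nu(k;\alpha)$ and $\hat\psi(k;\alpha)$, with $\hat\psi(0)$ fixed and $\hat\psi(k+1)=\hat\psi(k)+\hat r(k)$. The \emph{simulated instrument} is $\Phi(\hat\nu(k),\hat\psi(k),\tau(k))$ minus its average over $k=1,\dots,N$.

\begin{assum}{A3}
The sequence $\hat\nu$ and its first three derivatives with respect to $\alpha$ are continuous in $\alpha$ and bounded uniformly in $k$ and $\alpha$. Moreover, $|\partial_\alpha(\hat\psi(k)-\hat\psi(l))|\ge c|k-l|$ on $I$ whenever $|k-l|$ exceeds some constant.
\end{assum}
\begin{assum}{A4}
For almost every $\alpha$, $\liminf_N\sv\big(\frac1N\sum_{k=1}^N z_\eta(k)z_\eta^T(k)\big)>0$.
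\end{assum}
\begin{assum}{A5}
The measurement errors are independent over time, $e(k)$ has a positive definite covariance matrix, and $e_\psi(k)$ has a density.
\end{assum}

The second part of A3 says that $\alpha$ affects the average simulated turning rate, and A4 says that the instruments are not collinear. Nothing is assumed about the distribution or the spectrum of the process disturbances.

\begin{lemma}\label{lem:osc}
Let A3 hold and let $\Psi(k)$ be a bounded random vector sequence that does not depend on $\alpha$. For almost every $\alpha$, the sum $S_N=\sum_{k=1}^N z_\eta(k)\Psi^T(k)$ satisfies
\begin{align*}
\lim_{N\to\infty}N^{-2}E|S_N|^2=0,\qquad \liminf_{N\to\infty}N^{-1}E|S_N|^2<\infty.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Let $\rho\ge0$ be smooth with compact support in $I$. Before the average is subtracted, each entry of $S_N$ is the real or imaginary part of a sum $\sum_k U_k(\alpha)\ee^{im\hat\psi(k;\alpha)}\Psi_n(k)$, where $m\in\{1,2\}$ and $U_k$ is $1$ or an entry of $\hat\nu(k)$. Put $U=\rho U_kU_l$ and $\Lambda=m(\hat\psi(k)-\hat\psi(l))$. For large $|k-l|$, A3 gives $|\Lambda'|\ge c|k-l|$ and $|\Lambda''|+|\Lambda'''|\le C|k-l|$. Two integrations by parts then give
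\begin{align}\label{eq:parts}
\left|\int U\ee^{i\Lambda}\,d\alpha\right|\le\int\left|\left(\frac{(U/\Lambda')'}{\Lambda'}\right)'\right|d\alpha\le\frac{C}{|k-l|^2}.
\end{align}
Expanding the square shows that $\int\rho\,E|S_N|^2d\alpha\le CN$. Subtracting the average changes $S_N$ by a bounded multiple of the sum with $\Psi=1$, so the bound is preserved.

The second claim now follows from Fatou's lemma. Furthermore, $\sum_n n^{-4}E|S_{n^2}|^2$ is finite for almost every $\alpha$. Since $|S_{N+1}-S_N|\le C$, this gives the first claim.
\end{IEEEproof}

The moment error of the basic estimator, which the nuisance regressors are meant to remove, is
\begin{align*}
g_N=\frac1N\sum_{k=1}^N z_\theta(k)\big(Y(k)-\varphi^T(k)\theta_0\big).
\end{align*}

\begin{theorem}\label{thm:sim}
Let A1--A3 hold and let the simulated instrument be used. The following is true for almost every $\alpha\in I$.
\begin{itemize}
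\item[(a)] The last $n_\eta$ rows of $H_N$ tend to zero, so the rank condition fails.
\item[(b)] If A4 and A5 also hold and $\liminf_NE|g_N|>0$, then no sequence that solves \eqref{eq:iv} with probability tending to one satisfies $\hat\theta_N\to\theta_0$ in probability.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Part (a) is Lemma~\ref{lem:osc} with $\Psi=\Phi$.

For (b), let $\mathcal G$ be generated by all states and by $e$, so that only the compass errors are random given $\mathcal G$. Put $\bar\chi(k)=E\{\chi(k)\mid\mathcal G\}$ and, with sums over $k=1,\dots,N$,
\begin{align*}
\begin{bmatrix}P_N&\bar M_N&b_N\end{bmatrix}&=N^{-1/2}\sum z_\eta\begin{bmatrix}\varphi^T&\bar\chi^T&Y-\varphi^T\theta_0\end{bmatrix},\\
\begin{bmatrix}J_N&L_N\end{bmatrix}&=N^{-1}\sum z_\theta\begin{bmatrix}\varphi^T&\bar\chi^T\end{bmatrix},\qquad
W_N=N^{-1/2}\sum z_\eta(\chi-\bar\chi)^T.
\end{align*}
Given $\mathcal G$, the vectors $\chi(k)-\bar\chi(k)$ are independent, bounded and centered. Hence \eqref{eq:iv} reads
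\begin{subequations}\label{eq:blocks}
\begin{align}
g_N&=J_N(\hat\theta_N-\theta_0)+(L_N+o_p(1))\hat\eta_N,\label{eq:block1}\\
b_N&=P_N(\hat\theta_N-\theta_0)+(\bar M_N+W_N)\hat\eta_N.\label{eq:block2}
\end{align}
\end{subequations}
Let $\Sigma_N$ be the conditional covariance matrix of the entries of $W_N$. The collection $(P_N,\bar M_N,b_N,L_N,g_N,\Sigma_N)$ is $\mathcal G$-measurable, and by Lemma~\ref{lem:osc} it is tight along a subsequence. Along a further subsequence, it converges in distribution, jointly with $W_N$, to $(P,\bar M,b,L,g,\Sigma)$ and $W$. At each fixed argument, the conditional characteristic function of $W_N$ differs from that of $\mathcal N(0,\Sigma_N)$ by $O(N^{-1/2})$. Consequently, $W$ has distribution $\mathcal N(0,\Sigma)$ given the other limits.

Next, it is shown that $\Sigma$ is positive definite. By A5, the covariance matrix of $(\cos e_\psi,\sin e_\psi,\cos2e_\psi,\sin2e_\psi)$ is positive definite, and adding $\psi(k)$ to the angle transforms this vector orthogonally. Fix a matrix $V$ and partition $V^Tz_\eta(k)$ into $t_1,\dots,t_4$ according to the four blocks of $\chi$. The conditional variance of $z_\eta^T(k)V\chi(k)$ is then at least
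\begin{align*}
c\left[\big(t_1^T\ell(y(k))\big)^2+\big(t_2^T\ell(y(k))\big)^2+t_3^2+t_4^2\right].
\end{align*}
Given the states, these quantities are bounded and independent over $k$. Their means are at least $c|V^Tz_\eta(k)|^2$, because $\nu$ is bounded and the covariance of $e(k)$ is positive definite. The law of large numbers and A4, applied to a countable dense set of matrices $V$, give $\Sigma\succeq cI$ almost surely.

Thus $M=\bar M+W$ has a density given $(P,b,L,g)$, and it is almost surely invertible. Suppose that $\hat\theta_N\to\theta_0$ in probability. Then \eqref{eq:block2} gives $\hat\eta_N=(\bar M_N+W_N)^{-1}b_N+o_p(1)$ along the subsequence, and \eqref{eq:block1} gives
\begin{align*}
g=LM^{-1}b\quad\text{almost surely}.
\end{align*}
For fixed $L$, $b$ and $g\ne0$, each ray from the origin contains at most one matrix $M$ satisfying this equation, so the solutions form a Lebesgue null set. Hence $g=0$ almost surely. Since $g_N$ is bounded, $E|g_N|\to0$ along the subsequence, which is a contradiction.
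\end{IEEEproof}

\begin{remark}
The error of the basic estimator is $J_N^{-1}g_N$. When $J_N^{-1}$ is bounded, part (b) therefore says that if the basic estimator stays away from $\theta_0$, the augmented one is inconsistent too.
\end{remark}

\begin{remark}
A nominal model of root-$N$ accuracy does not restore the rank. Let $\alpha=\alpha_0+N^{-1/2}\tilde\alpha$, where $\alpha_0\in I$ is arbitrary and $\tilde\alpha$ is independent of the data with a smooth, compactly supported density. With $\rho$ equal to the density of $\alpha$, the bound \eqref{eq:parts} becomes $C\min\{1,N|k-l|^{-2}\}$. Hence $E|S_N|^2=O(N^{3/2})$, and the last $n_\eta$ rows of $H_N$ are $O(N^{-1/4})$.
\end{remark}

\begin{remark}
The simulations in \cite{le2022} use finite records and refine the instruments on the estimation data. Such instruments are not exogenous, and Theorem~\ref{thm:sim} makes no claim about them.
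\end{remark}

\section{General exogenous instruments}\label{sec:lock}
It remains to determine whether some other exogenous instrument can do better. This will be analyzed for small disturbances around an undisturbed motion.

\begin{assum}{A6}
In some norm, $\|\partial_\nu f(\nu,0)\|\le\lambda<1$ on a compact convex set $\mathcal X$. The reference $(\nu^*,\psi^*,\tau^*)$ solves \eqref{eq:sys} with $d=0$ and $w=0$, has the same initial state as the vessel, and $\nu^*$ keeps a distance of at least $\delta_0>0$ from the complement of $\mathcal X$. The applied input is $\tau=\tau^*+\varepsilon\tau'$, where the trim $\tau'$ is bounded.
\end{assum}
\begin{assum}{A7}
For some $\varepsilon,\sigma\ge0$,
\begin{align*}
d(k)=\varepsilon\bar d+\sigma\tilde d(k),\qquad w(k+1)=A_ww(k)+\sigma\tilde w(k),\qquad w(0)=0,
\end{align*}
where $A_w$ has spectral radius less than one. The sequences $\tilde d$ and $\tilde w$ are mutually independent, i.i.d., bounded and centered. The covariance of $\tilde w$ is positive definite, and the covariance of $\ee^{i\psi}\tilde d$, as a real vector, does not depend on $\psi$.
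\end{assum}

Put $h=\varepsilon+\sigma$ and $\kappa=\varepsilon/\sigma^2$. Let $\mathcal F_k$ be generated by $\tilde d(l)$ and $\tilde w(l)$ for $l<k$.

\subsection{Phase dynamics}
Let $A_k=\partial_\nu f(\nu^*(k),0)$, $B_k=B(\nu^*(k))$ and $\iota=[0\ 0\ 1]^T$. The long-run sensitivities of the heading to $\nu(k)$ and $w(k)$ are the unique bounded solutions of
\begin{align}\label{eq:adjoint}
p_k=\iota+A_k^Tp_{k+1},\qquad q_k=p_{k+1}+A_w^Tq_{k+1}.
\end{align}
Define the coupling $a_k\in\mathbb C$, the detuning $\delta_k$ and the diffusion coefficient $D_k$ by
\begin{align*}
\Re(a_k\ee^{i\vartheta})&=p_{k+1}^TB_k\big[\ee^{-i(\psi^*(k)+\vartheta)}\bar d\,\big]\quad\text{for all real }\vartheta,\\
\delta_k&=p_{k+1}^TG\tau'(k),\\
2D_k&=\operatorname{Var}\big(p_{k+1}^TB_k[\tilde d]\big)+\operatorname{Var}\big(q_{k+1}^T\tilde w\big).
\end{align*}

\begin{lemma}\label{lem:phase}
Let A1, A6 and A7 hold and let $h$ be sufficiently small. Then $\nu(k)=\nu^*(k)+O(h)$, and there is an $\mathcal F_k$-measurable phase $\vartheta(k)=\psi(k)-\psi^*(k)+O(h)$, with increments $O(h)$, such that for each integer $m$
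\begin{align}\label{eq:phase}
E\{\ee^{im\vartheta(k+1)}\mid\mathcal F_k\}
=\ee^{im\vartheta(k)}\Big[1-m^2\sigma^2D_k+im\big(\sigma^2\beta_k+\varepsilon\delta_k+\varepsilon\Re(a_k\ee^{i\vartheta(k)})\big)\Big]+O\big(h(\sigma^2+\varepsilon)\big).
\end{align}
The real numbers $\beta_k$ are bounded, do not depend on $\varepsilon$, $\sigma$ or $\tau'$, and are periodic if $(\nu^*,\tau^*)$ is. Moreover, $D_k+D_{k+1}+D_{k+2}\ge c$. All bounds are uniform in $k$ and in the reference.
\end{lemma}

\begin{IEEEproof}
Let $x=(\nu,w)$, $x^*(k)=(\nu^*(k),0)$ and $F_k(x)=(f(\nu,0)+G\tau^*(k)+w,\ A_ww)$. Choose a norm in which $A_w$ contracts, and add a large multiple of it to the norm of A6. In the resulting norm, $\|\partial F_k\|\le\lambda_1<1$ on $\mathcal X\times\mathbb R^3$. If $Q$ denotes the part of $f$ that is quadratic in $\xi$, then $x(k+1)=F_k(x(k))+\Delta_k$, where
\begin{align}\label{eq:delta}
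\Delta_k=\sigma\big(B(\nu)[\ee^{-i\psi}\tilde d],\ \tilde w\big)+\big(\varepsilon B(\nu)[\ee^{-i\psi}\bar d]+\varepsilon G\tau'+Q(\ee^{-i\psi}d),\ 0\big)
\end{align}
and all signals are evaluated at time $k$. Since $\Delta_k=O(h)$, the balls $\mathcal B_k$ of radius $C_0h$ around $x^*(k)$ are mapped successively into each other if $C_0$ is large and $h$ is small. In particular, $x(k)\in\mathcal B_k$.

On a ball of fixed radius around $x^*(k)$, let $\zeta_k(x)$ be the yaw-rate component of
\begin{align*}
\sum_{l\ge k}\big(F_{l-1}\circ\dots\circ F_k(x)-x^*(l)\big).
\end{align*}
By the chain rule, the terms and their first three derivatives are $O(\lambda_1^{l-k})$. Thus $\zeta_k$ has uniformly bounded derivatives up to order three, $\zeta_k(x^*(k))=0$, and $\zeta_k(x)=r-r^*(k)+\zeta_{k+1}(F_k(x))$. Differentiation shows that its gradient at $x^*(k)$ is $(p_k,q_k)$. Put $\vartheta(k)=\psi(k)-\psi^*(k)+\zeta_k(x(k))$. Its increment is exactly
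\begin{align}\label{eq:incr}
\Theta_k=\zeta_{k+1}\big(F_k(x(k))+\Delta_k\big)-\zeta_{k+1}\big(F_k(x(k))\big)=O(h).
\end{align}

Expand \eqref{eq:incr} to second order in $\Delta_k$ and take conditional expectations. The first term of \eqref{eq:delta} has conditional mean zero and drops out of the linear part. Everything that remains is $O(\sigma^2+\varepsilon)$. In these terms, $x(k)$ can be replaced by $x^*(k)$, and $\psi(k)$ by $\psi^*(k)+\vartheta(k)$, at a cost of $O(h(\sigma^2+\varepsilon))$. The terms proportional to $\sigma^2$ involve $\ee^{-i\psi}\tilde d$ only through its covariance, so they do not depend on the heading. This defines $\beta_k$ and gives
\begin{align*}
E\{\Theta_k\mid\mathcal F_k\}&=\sigma^2\beta_k+\varepsilon\delta_k+\varepsilon\Re(a_k\ee^{i\vartheta(k)})+O\big(h(\sigma^2+\varepsilon)\big),\\
E\{\Theta_k^2\mid\mathcal F_k\}&=2\sigma^2D_k+O\big(h(\sigma^2+\varepsilon)\big).
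\end{align*}
Now \eqref{eq:phase} follows from $\ee^{im\Theta_k}=1+im\Theta_k-m^2\Theta_k^2/2+O(h^3)$.

Finally, $D_k\ge c|q_{k+1}|^2$ by A7, and \eqref{eq:adjoint} gives
\begin{align*}
\iota=(q_{k+1}-A_w^Tq_{k+2})-A_{k+2}^T(q_{k+2}-A_w^Tq_{k+3}).
\end{align*}
Hence $|q_{k+1}|^2+|q_{k+2}|^2+|q_{k+3}|^2\ge c$.
\end{IEEEproof}

\subsection{A bound for all inputs and instruments}
Any input whose undisturbed response stays inside $\mathcal X$, with the margin in A6, can serve as its own reference. No trim is therefore needed in the next result.

\begin{theorem}\label{thm:upper}
Let A1, A2, A6 and A7 hold with $\tau'=0$. There are $C,h_0>0$, not depending on the reference, such that the following is true for $\sigma>0$, $h\le h_0$ and every exogenous instrument with $|Z(k)|\le1$.
\begin{itemize}
\item[(a)] $\limsup_N\sv(H_N)\le C(\kappa^2+\sigma)$.
\item[(b)] If $\varepsilon=0$ and the distribution of $\ee^{i\psi}\tilde d$ does not depend on $\psi$, the last $n_\eta$ columns of $H_N$ tend to zero.
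\end{itemize}
\end{theorem}

\begin{IEEEproof}
The smallest singular value is at most the norm of the last column. By exogeneity, this column is $\frac1N\sum_kE\{Z(k)\}E\{\sin2y_\psi(k)\}$. In (a) it can thus be assumed that $\kappa\le1$, in which case the remainder in \eqref{eq:phase} is $O(\sigma^3)$. For $\varrho_m(k)=|E\{\ee^{im\vartheta(k)}\}|$ and $m=1,2,3$, Lemma~\ref{lem:phase} gives
\begin{align*}
\varrho_m(k+1)\le(1-\sigma^2D_k)\varrho_m(k)+C\varepsilon\big(\varrho_{m-1}(k)+\varrho_{m+1}(k)\big)+C\sigma^3.
\end{align*}
Three consecutive factors $1-\sigma^2D_k$ have a product of at most $1-c\sigma^2$. The upper limits $\bar\varrho_m=\limsup_k\varrho_m(k)$ therefore satisfy
\begin{align*}
\bar\varrho_m\le C\kappa(\bar\varrho_{m-1}+\bar\varrho_{m+1})+C\sigma.
\end{align*}
This gives first $\bar\varrho_1,\bar\varrho_3\le C(\kappa+\sigma)$ and then $\bar\varrho_2\le C(\kappa^2+\sigma)$. Since $|E\{\ee^{2iy_\psi(k)}\}|\le\varrho_2(k)+C\sigma$, part (a) follows.

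In (b), the body-fixed flow $\ee^{-i\psi(k)}d(k)$ is independent of $\mathcal F_k$. Hence $\Delta_k$ and $\Theta_k$ can be regarded as functions of $x(k)$ and of independent noise. For $m\in\{1,2\}$ and a Lipschitz function $U$ on $\mathcal B_{k+1}$, define
\begin{align*}
(\mathcal L_kU)(x)=E\big\{\ee^{im\Theta_k(x)}U\big(F_k(x)+\Delta_k(x)\big)\big\},\qquad x\in\mathcal B_k.
\end{align*}
Then $E\{\ee^{im\vartheta(k)}U(x(k))\}=(\mathcal L_0\cdots\mathcal L_{k-1}U)(x(0))$ for Lipschitz $U$ on $\mathcal B_k$.

By \eqref{eq:delta}, $\Delta_k$ and $\partial_x\Delta_k$ are $O(\sigma)$ with means $O(\sigma^2)$. By \eqref{eq:incr}, the same is true of $\Theta_k$ and $\partial_x\Theta_k$. Thus $F_k+\Delta_k$ has Lipschitz constant at most $\lambda_2<1$, and $x\mapsto E\{\ee^{im\Theta_k(x)}\}$ has Lipschitz constant $O(\sigma^2)$. By the expansion in Lemma~\ref{lem:phase}, the modulus of the latter function is at most $1-\sigma^2D_k+C\sigma^3$. Splitting $U$ into the constant $U^*=U(x^*(k+1))$ and a remainder of size $O(\sigma)\Lip U$ gives
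\begin{align*}
|(\mathcal L_kU)(x^*(k))|&\le(1-\sigma^2D_k+C\sigma^3)|U^*|+C\sigma\Lip U,\\
\Lip(\mathcal L_kU)&\le C\sigma^2|U^*|+(\lambda_2+C\sigma^2)\Lip U.
\end{align*}
Fix $K$ with $C/K+\lambda_2<1$ and use the norm $|U^*|+K\sigma\Lip U$ on each ball. For small $\sigma$, the operator norm of $\mathcal L_k$ is at most $1-\sigma^2D_k+C(1+K)\sigma^3$, so products of three consecutive operators are uniform contractions. Now take $U$ to be $\ee^{-im\zeta_k}$ times $1$ or an entry of $\nu$. This shows that $E\{\chi(\nu(k),\psi(k))\}\to0$. By A2, also $E\{\chi(k)\}\to0$, and (b) follows by exogeneity.
\end{IEEEproof}

\begin{remark}
Part (b) includes a dead calm, $d=0$, with only additive noise. The theorem concerns the rank condition and does not say that $\theta_0$ is unidentifiable. When the last columns of $H_N$ vanish, the nuisance regressors do not contribute to the limiting moment equations either.
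\end{remark}

\subsection{Main result}
The term $\varepsilon\Re(a_k\ee^{i\vartheta})$ in \eqref{eq:phase} pulls the phase in a direction that depends on $k$. These pulls add up if the motion repeats itself.

\begin{assum}{A8}
The signals $\nu^*$, $\tau^*$ and $\tau'$ have period $T$, $\psi^*(T)-\psi^*(0)$ is a multiple of $2\pi$, and $a=\sum_{k=0}^{T-1}a_k\ne0$. The instrument is deterministic with period $T$, zero mean and $|Z(k)|\le1$, and the matrix
\begin{align*}
H^*=\frac1T\sum_{k=0}^{T-1}Z(k)\Phi^T\big(\nu^*(k),\psi^*(k),\tau^*(k)\big)
\end{align*}
is nonsingular.
\end{assum}

If the constant and the entries of $\Phi$ are linearly independent along one period of the reference, almost every periodic zero-mean $Z$ makes $H^*$ nonsingular. Indeed, $\det H^*$ is a polynomial in $Z$ that does not vanish when $Z$ is the centered regressor. No nominal model is thus required for the instrument. Let $\delta$, $\beta$ and $D>0$ be the sums of $\delta_k$, $\beta_k$ and $D_k$ over one period.

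\begin{theorem}\label{thm:lock}
Let A1, A2 and A6--A8 hold.
\begin{itemize}
\item[(a)] Let $\kappa_0>0$ and suppose that $|\delta|\notin\{0,|a|/\sqrt2\}$. There is $\varepsilon_0>0$ such that, whenever $0<\varepsilon\le\varepsilon_0$ and $0\le\sigma^2\le\varepsilon/\kappa_0$,
\begin{align}\label{eq:good}
\liminf_N\sv(H_N)>0,\qquad \hat\theta_N-\theta_0=O_p(N^{-1/2}).
\end{align}
\item[(b)] Fix $\kappa\in(0,\infty)$ and any trim. Then \eqref{eq:good} holds for $\varepsilon=\kappa\sigma^2$ and all sufficiently small $\sigma>0$.
\item[(c)] If $G$ is invertible, the trim in (b) can be chosen so that $\liminf_N\sv(H_N)\ge c\min\{1,\kappa^2\}$ for all sufficiently small $\sigma>0$, where $c$ does not depend on $\kappa$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Put $\omega=\sigma^2/\varepsilon$ and $\Omega=\delta+\omega\beta$. The number $\omega$ ranges over $[0,1/\kappa_0]$ in (a) and is fixed and positive in (b) and (c).

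\emph{The distribution of the phase.} Choose $\vartheta_0$ so that $\Re(a\ee^{i\vartheta})=-|a|\sin(\vartheta-\vartheta_0)$, and let $\phi_n=\vartheta(nT)-\vartheta_0$. The phase changes by $O(h)$ within a period, so summing \eqref{eq:phase} gives
\begin{align*}
E\{\ee^{im\phi_{n+1}}-\ee^{im\phi_n}\mid\mathcal F_{nT}\}
=\varepsilon\ee^{im\phi_n}\big[-m^2\omega D+im(\Omega-|a|\sin\phi_n)\big]+O(\varepsilon h).
\end{align*}
The time average of the left-hand side tends to zero almost surely and in mean, by telescoping and the strong law for bounded martingale differences. Let $\pi_n$ be the empirical distribution of $\phi_0,\dots,\phi_{n-1}$ on the circle. Every limit point of $E\{\pi_n\}$, and almost surely every limit point of $\pi_n$, then has Fourier coefficients $\mu_m=\int\ee^{im\phi}\pi(d\phi)$ that satisfy
\begin{align}\label{eq:rec}
2(m\omega D-i\Omega)\mu_m=|a|(\mu_{m-1}-\mu_{m+1}),\qquad m\ge1,
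\end{align}
up to an error of at most $C_mh$.

\emph{Exact solutions have $\mu_1\mu_2\ne0$.} First let $\omega>0$. Iteration of \eqref{eq:rec} shows that a bounded solution decays faster than any power of $m$. Suppose that such a solution has $\mu_l=0$ for some $l\ge0$. Multiply \eqref{eq:rec} by $\bar\mu_m$, sum over $m>l$ and take real parts. The right-hand side telescopes, and
\begin{align*}
2\omega D\sum_{m>l}m|\mu_m|^2=|a|\Re(\mu_l\bar\mu_{l+1})=0.
\end{align*}
Running \eqref{eq:rec} backwards shows that the whole solution vanishes. There is hence at most one bounded solution with $\mu_0=1$, and none of its terms is zero.

Now let $\omega=0$, which only occurs in (a). With $t=\delta/|a|$, the recursion is $\mu_{m+1}=\mu_{m-1}+2it\mu_m$. If $\mu_1=0$, then $\mu_2=1$. Thus $\ee^{2i\phi}=1$ almost surely and $\mu_3=\mu_1$, which forces $t=0$. If $\mu_2=0$, then $2it\mu_1=-1$, $\mu_3=\mu_1$ and $\mu_4=-1$. Thus $\ee^{4i\phi}=-1$ almost surely and $\mu_5=-\mu_1$. The recursion also gives $\mu_5=\mu_1-2it$, so $\mu_1=it$ and $2t^2=1$. Both cases are excluded by assumption.

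The probability measures on the circle and the admissible values of $\omega$ form a compact set, and limits of approximate solutions as $h\to0$ are exact solutions. Hence there is $c_0>0$ such that, for all small $h$, the limit points above satisfy $|\mu_1|,|\mu_2|\ge c_0$. For fixed $\omega>0$, their coefficients $\mu_1$ and $\mu_2$ converge uniformly to those of the unique exact solution as $h\to0$.

\emph{The rank condition.} Let $\bar\Phi(k)$ be the conditional mean of $\Phi(k)$ given all states. By A2, it consists of $\varphi(\nu(k),\tau(k))$ plus a constant, and of $\Gamma\chi(\nu(k),\psi(k))$. The invertible matrix $\Gamma$ multiplies harmonic $m$ by $\gamma_m$. Given the states, the covariances of $\Phi-\bar\Phi$ are bounded by a constant times the mixing coefficients, so
\begin{align}\label{eq:noise}
\frac1N\sum_{k=1}^NZ(k)\big(\Phi(k)-\bar\Phi(k)\big)^T=O_p(N^{-1/2}).
\end{align}
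For $k=nT+l$ with $0\le l<T$, Lemma~\ref{lem:phase} gives $\nu(k)=\nu^*(l)+O(h)$ and $\psi(k)=\psi^*(l)+\vartheta_0+\phi_n+O(h)$ modulo $2\pi$. Since $Z$ has zero mean,
\begin{align*}
\hat H_N=H^*\operatorname{diag}(I,R_1,R_2)+O(h)+o_p(1).
\end{align*}
Here $R_m$ represents multiplication by $\gamma_m\ee^{im\vartheta_0}\mu_m$, with $\mu_m$ computed from $\pi_{\lfloor N/T\rfloor}$. It is $|\gamma_m\mu_m|$ times an orthogonal matrix, so
\begin{align}\label{eq:lower}
\sv(\hat H_N)\ge\sv(H^*)\min\{|\gamma_1\mu_1|,|\gamma_2\mu_2|\}-O(h)-o_p(1).
\end{align}
Taking expectations in the expression for $\hat H_N$ gives the same bound for $H_N$, with $E\{\pi_n\}$ in place of $\pi_n$. For small $h$, this proves the first half of \eqref{eq:good} and shows that $\hat H_N^{-1}=O_p(1)$.

\emph{Consistency.} Put $\eta_0=\Gamma^{-T}\eta_1$. Since $d(k)$ is independent of $\mathcal F_k$, \eqref{eq:mean} gives
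\begin{align}\label{eq:resid}
Y(k)=\bar\Phi^T(k)\begin{bmatrix}\theta_0\\ \eta_0\end{bmatrix}+\text{constant}+\tilde f(k)+w_j(k)+e_j(k+1),
\end{align}
where $\tilde f$ is a bounded martingale difference sequence. Each of the last three terms is centered with summable covariances, and $\sum_{k\le N}Z(k)$ is bounded. Together with \eqref{eq:noise}, this shows that the left-hand side of \eqref{eq:iv} is $O_p(N^{1/2})$ at $(\theta_0,\eta_0)$. Multiplication by $N^{-1}\hat H_N^{-1}$ completes (a) and (b).

For (c), note that $p_k$ is not identically zero by \eqref{eq:adjoint}. A suitable multiple of $\tau'(k)=G^Tp_{k+1}$ therefore gives $\Omega=0$. The solution of \eqref{eq:rec} is then $\mu_m=I_m(K)/I_0(K)$ with $K=\kappa|a|/D$, because the modified Bessel functions satisfy $I_{m-1}(K)-I_{m+1}(K)=2mI_m(K)/K$. These ratios are positive and continuous, behave like $(K/2)^m/m!$ as $K\to0$, and tend to one as $K\to\infty$. Hence $\min\{\mu_1,\mu_2\}\ge c\min\{1,\kappa^2\}$, and \eqref{eq:lower} gives the claim.
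\end{IEEEproof}

\begin{remark}
Suppose that $G$ is invertible and that A8 can be met. By Theorems~\ref{thm:upper}(a) and \ref{thm:lock}(c), the best strength over the inputs of A6 and all normalized exogenous instruments is of order $\min\{1,\kappa^2\}$ as $\sigma\to0$ with $\kappa$ fixed. The transition occurs at $\varepsilon\approx\sigma^2$, where the mean flow is much weaker than the fluctuations.
\end{remark}

\begin{remark}
Theorem~\ref{thm:lock} allows colored measurement errors and colored $w$, for which delayed compass readings need not be valid instruments. Its practical price is that the input must close the heading of the true vessel to within $O(\varepsilon)$ per period. This is one scalar condition. How to meet it from pilot data is not analyzed here.
\end{remark}

\section{Ship example}
The assumptions will now be verified analytically for the ship in \cite[Table~I]{le2022}. The bounded disturbances of A7 replace the Gaussian ones used there.

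\subsection{Ship model}
Let $d_1$ be the current and $d_2$ the wind, and put $u_r+iv_r=u+iv-\xi_1$ and $u_q+iv_q=u+iv-\xi_2$. For positive relative speeds,
\begin{align*}
f(\nu,\xi)=\begin{bmatrix}
u-0.05u_r+v_rr-0.05u_r^2-0.0005u_q^2\\
v-0.2v_r-0.65u_rr-0.2v_r^2-0.1v_rr-0.0015v_q^2\\
0.9r-0.0015u_rv_r-0.001v_r^2-0.04v_rr-0.00003u_qv_q
\end{bmatrix}
\end{align*}
and $G=\operatorname{diag}(0.02,0.02,0.0003)$. Take $\mathcal X=[0.5,1.5]\times[0.1,0.5]\times[-0.05,0.05]$ and the norm $\max\{|u|,|v|,15|r|\}$. The weighted absolute row sums of $\partial_\nu f(\nu,0)$ on $\mathcal X$ are at most $0.983$, $0.866$ and $0.987$, which gives the contraction in A6. The excitation offset holds if $|e(k)|<0.1$ and $h$ is small.

The nominal model of \cite{le2022}, started at rest, is
\begin{align*}
\hat u(k+1)&=0.8\hat u+0.8\hat v\hat r+0.01\tau_1,\\
\hat v(k+1)&=0.7\hat v-0.8\hat u\hat r+0.01\tau_2,\\
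\hat r(k+1)&=0.85\hat r+\alpha\tau_3.
\end{align*}
The value used there is $\alpha=0.00015$. Here, $\alpha$ ranges over $I=(0.0001,0.0002)$.

\subsection{Results}
Let $\mathcal P_T$ be the set of $T$-periodic sequences $\nu^*$ in the interior of $\mathcal X$ with $\sum_{k=0}^{T-1}r^*(k)=2\pi$. It is an open convex subset of a hyperplane. Each element determines a reference with $\psi^*(0)=0$, because $G$ is invertible.

\begin{corollary}
Let A2, A5 and A7 hold with $|e(k)|<0.1$ and $\bar d_1\ne\bar d_2$, and let $T$ be sufficiently large. For almost every reference in $\mathcal P_T$, A8 can be met in all three rows. Moreover, for each $\kappa>0$ there is a trim such that, for $\varepsilon=\kappa\sigma^2$ and all sufficiently small $\sigma>0$:
\begin{itemize}
\item[(a)] the periodic instruments give root-$N$ consistent estimators of all three rows;
\item[(b)] on the same data, the simulated instrument gives an inconsistent estimator of the surge row for almost every $\alpha\in I$.
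\end{itemize}
\end{corollary}

\begin{IEEEproof}
Write the surge component of $B(\nu)[\ee^{-i\psi}\bar d]$ as $\Re(s(\nu)\ee^{i\psi})$, and let $\Xi$ be the covariance over one period between $\tau_1^*$ and $s(\nu^*)\ee^{i\psi^*}$. The following quantities are real-analytic on $\mathcal P_T$. Each is nonzero almost everywhere, since it is nonzero for some reference.

\emph{The Gram determinant of $1$ and $\Phi$, in each row.} These functions are linearly independent on any open set of triples $(\nu,\psi,\tau)$, and hence on some finite set of triples with $\nu$ and its successor inside $\mathcal X$. A sufficiently long reference can visit all of them.

\emph{The coupling $a$.} Let the reference follow a straight leg with $\nu^*=[1\ 0.3\ 0]^T$ for all but a bounded number of samples. Then $a=Ta_\infty+O(1)$, where $a_\infty$ is computed from the constant Jacobian $A$ and $p=(I-A^T)^{-1}\iota$. Let $B^c$ and $B^w$ be the derivatives of $f$ with respect to $(u_r,v_r)$ and $(u_q,v_q)$. Their sum forms the first two columns of $A-I$, namely $[-0.151\ \ 0\ \ {-0.000459}]^T$ and $[0\ \ {-0.3209}\ \ {-0.00213}]^T$. Both are orthogonal to $p$. Hence the entries of $p$ satisfy $p^{(3)}\ne0$ and $p^{(1)}=-(0.000459/0.151)p^{(3)}$, and
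\begin{align*}
p^TB(\nu^*)[\xi]=p^TB^w(\xi_1-\xi_2).
\end{align*}
The first entry of $p^TB^w$ is $-0.001p^{(1)}-0.000009p^{(3)}\ne0$. Since $\bar d_1\ne\bar d_2$, it follows that $a_\infty\ne0$.

\emph{The covariance $\Xi$.} For $r=0$, the conjugate of $s(\nu)$ is $(0.05+0.1u)\bar d_1+0.001u\bar d_2$, which vanishes for at most one $u$. Take two straight legs of length $T/2-O(1)$. Choose different surge speeds, so that the values of $\tau_1^*$ differ, and headings for which the values of $s(\nu^*)\ee^{i\psi^*}$ differ. As $T$ grows, $\Xi$ tends to one quarter of the product of the two differences.

\emph{The mean of $\tau_3^*$.} It is positive when $\nu^*$ is constant.

The first two facts give A8, and (a) holds for every trim by Theorem~\ref{thm:lock}(b).

For (b), A3 and A4 are checked first. For small $\varepsilon$, $0.0003|\tau_3|\le0.1$, so $|\hat r|\le0.45$. The update of $(\hat u,\hat v)$ then contracts the Euclidean norm by a factor of at most $(0.75^2+0.64\hat r^2)^{1/2}+0.05<0.9$. This bounds $\hat\nu$ and its derivatives. If $\bar\tau_3\ne0$ denotes the mean of $\tau_3$, then $\partial_\alpha(\hat\psi(k)-\hat\psi(l))=(k-l)\bar\tau_3/0.15+O(1)$, which proves A3.

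The sequence $\hat\nu$ converges exponentially to a periodic one, and for almost every $\alpha$ the limiting turn per period is an irrational multiple of $2\pi$. The matrix in A4 then converges to $\frac12\operatorname{diag}(\Pi,\Pi,I)$, where $\Pi$ is the Gram matrix of $\ell(\hat\nu)=[1\ \hat u\ \hat r]^T$ over the limiting period. Both models contract and have invertible input matrices, so for $\alpha=0.00015$ and $\tau=\tau^*$, the map from $\nu^*$ to the periodic $\hat\nu$ is a local diffeomorphism of $\mathbb R^{3T}$. The set where $\det\Pi=0$ thus has codimension $T-2$ and is null in $\mathcal P_T$. By continuity in $\varepsilon$ and analyticity in $\alpha$, A4 holds.

It remains to bound $g_N$ from below. One entry of $z_\theta$ is the centered input $\tau_1$, whatever the value of $\alpha$. Since the covariance of the gusts is isotropic, $\chi^T(\nu,\psi)\eta_1=\varepsilon\Re(s(\nu)\ee^{i\psi})+O(\varepsilon^2)$. By the arguments for \eqref{eq:noise}--\eqref{eq:resid}, the corresponding entry of $g_N$ equals
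\begin{align*}
\varepsilon\big[\Re(\Xi\ee^{i\vartheta_0}\mu_1)+O(h)\big]+o_p(1),
\end{align*}
with $\mu_1$ computed from $\pi_{\lfloor N/T\rfloor}$. For small $h$ and large $N$, this coefficient is arbitrarily close to that of the exact solution of \eqref{eq:rec}. The trim can give $\Omega$ any value without changing $\Xi$ or $\vartheta_0$. For $\Omega=0$, the exact $\mu_1$ is positive. As $\Omega\to\infty$, \eqref{eq:rec} gives $|\mu_2|\le|a|/\Omega$ and $\mu_1=|a|(1-\mu_2)/(2\omega D-2i\Omega)$, whose argument tends to $\pi/2$. Hence $\Re(\Xi\ee^{i\vartheta_0}\mu_1)\ne0$ for $\Omega=0$ or for some large $\Omega$. With that trim and small $\sigma$, $\liminf_NE|g_N|>0$, and Theorem~\ref{thm:sim}(b) applies.
\end{IEEEproof}

\section{Conclusions}
The existence of open-loop instruments for heading-dependent nuisance regressors has been studied for planar vessels. In contrast to the stable linear case, instruments simulated from a fixed model generically lose rank when the model parameters affect the turning rate. For contracting velocity dynamics and small disturbances with white isotropic gusts, the attainable strength is governed by the ratio of the mean flow to the variance of the fluctuations, and tuned periodic experiments attain the best order. Open questions include the behavior of instruments refined on the estimation data and the extension to three-dimensional attitude.

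\begin{thebibliography}{99}
\bibitem{le2022} F. Ljungberg and M. Enqvist, ``Consistent estimators for nonlinear vessel models,'' arXiv:2204.04973, 2022.
\bibitem{le2019} F. Ljungberg and M. Enqvist, ``Obtaining consistent parameter estimators for second-order modulus models,'' \emph{IEEE Control Systems Letters}, vol.~3, 2019.
\bibitem{design} F. Ljungberg, J. Linder, M. Enqvist and K. Tervo, ``Experiment design for identification of marine models,'' arXiv:2210.05496, 2022.
\bibitem{soderstrom} T. S\"oderstr\"om and P. Stoica, \emph{Instrumental Variable Methods for System Identification}. Springer, 1983.
\bibitem{pan} S. Pan, R. A. Gonz\'alez, J. S. Welsh and C. R. Rojas, ``Consistency analysis of the simplified refined instrumental variable method for continuous-time systems,'' arXiv:1910.00166, 2019.
\bibitem{zeiringer} T. Zeiringer, H. Garnier and M. Horn, ``Instrumental variable framework for nonlinear continuous-time system identification,'' \emph{Journal of the Franklin Institute}, vol.~363, 108619, 2026.
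\bibitem{kuang} S. Kuang and X. Lin, ``Instrumental variables system identification with $L^p$ consistency,'' arXiv:2511.09024, 2025.
\bibitem{phillips} P. C. B. Phillips, ``Partially identified econometric models,'' \emph{Econometric Theory}, vol.~5, 1989.
\bibitem{staiger} D. Staiger and J. H. Stock, ``Instrumental variables regression with weak instruments,'' \emph{Econometrica}, vol.~65, 1997.
\bibitem{koksma} J. F. Koksma, ``Ein mengentheoretischer Satz \"uber die Gleichverteilung modulo Eins,'' \emph{Compositio Mathematica}, vol.~2, 1935.
\bibitem{guckenheimer} J. Guckenheimer, ``Isochrons and phaseless sets,'' \emph{Journal of Mathematical Biology}, vol.~1, 1975.
\bibitem{itm} C. T. Ionescu Tulcea and G. Marinescu, ``Th\'eorie ergodique pour des classes d'op\'erations non compl\`etement continues,'' \emph{Annals of Mathematics}, vol.~52, 1950.
\bibitem{adler} R. Adler, ``A study of locking phenomena in oscillators,'' \emph{Proceedings of the IRE}, vol.~34, 1946.
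\bibitem{stratonovich} R. L. Stratonovich, \emph{Topics in the Theory of Random Noise}, vol.~II. Gordon and Breach, 1967.
\end{thebibliography}

\end{document}
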